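# Critical dimensions for the volumetric barrier in linear semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The volumetric barrier of $n$ linear inequalities becomes self-concordant after multiplication by a factor of order $\sqrt n$. We ask how much of this factor can be removed by choosing the best description of the feasible set, that is, the best measure on its valid inequalities. In dimension $m\le4$, every convex body has a description whose factor is an absolute constant. In dimension $m\ge5$, no convex body with $C^2$ boundary has a description with a finite factor. For fixed $m\ge5$, the worst optimal factor among polytopes with at most $N$ feasible bases is $N^{\min\{(m-5)/(m-1),\,1/2\}}$, up to logarithmic factors. Infinitely many constraints are essential for these results. With finitely supported measures, the worst optimal factor among polytopes with at most $n$ facets is unbounded for $m=3$ and is $\Theta(\sqrt n)$ for each fixed $m\ge6$.

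**Keywords:** Semi-infinite programming, Interior point methods, Volumetric barrier, Self-concordance, Redundant constraints

**AMS Classification:** 90C34, 90C51, 52A20, 42B10

## 1 Introduction

This paper concerns the linear semi-infinite program

$$\min\ c_0^\top x\quad\text{s.t.}\quad a^\top x\le1,\ \ \forall a\in\Gamma,$$

whose feasible set is a convex body $\mathcal F\subset\mathbb R^m$ with the origin in its interior. We let $\Gamma$ be the polar of $\mathcal F$, so that every valid inequality is available. A measure $\nu$ on $\Gamma$ specifies which inequalities are used and with what multiplicities. Its volumetric barrier is

$$v_\nu(x):=\frac12\ln\det\int_\Gamma\frac{aa^\top}{(1-a^\top x)^2}\,d\nu(a).\tag{1}$$

For $n$ unit masses, this is the barrier of Vaidya [2]. It is known that $\varsigma v_\nu$ is then self-concordant with $\varsigma=O(\sqrt n)$, provided the $n$ inequalities define $\mathcal F$ [3–5].

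Alzalg, Gafour and Alzaleq [1] apply this barrier to discretizations of stochastic semi-infinite programs, with the aim of removing the number of cuts from the leading complexity term. Their Theorem 4.1 asserts that the factor $225\sqrt m$ suffices, whereas the bound in [5] involves the number of constraints. Theorem 5.3 below shows that the assertion fails for $m\ge3$. It nevertheless suggests a question: *can the description of the feasible set be chosen so that the factor depends only on the dimension?*

We prove that this is possible for all convex bodies exactly when $m\le4$ (Theorems 4.2 and 5.1). For polytopes of fixed dimension, the table gives the worst-case order of the best factor (Theorems 4.2, 4.3, 5.2 and 5.3).

| $m$ | Arbitrary measures, at most $N$ feasible bases | Finitely supported measures, at most $n$ facets |
|---|---|---|
| $3$ | $\Theta(1)$ | $\Omega(\ln n)$ |
| $4$ | $\Theta(1)$ | $\Omega(n^{1/3})$ |
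| $5$ | unbounded, polylogarithmic | $\Omega(\sqrt{n/\ln n})$ |
| $6,7,8$ | $N^{1/5},\ N^{1/3},\ N^{3/7}$, up to logarithms | $\Theta(\sqrt n)$ |
| $9$ | $\sqrt N$, up to $\sqrt{\ln N}$ | $\Theta(\sqrt n)$ |
| $\ge10$ | $\Theta(\sqrt N)$ | $\Theta(\sqrt n)$ |

The same polytopes give the lower bounds in both columns. For $3\le m\le8$, their best semi-infinite description beats every finite one by an unbounded ratio.

Earlier work reduces the dependence on $n$ by changing the barrier. Lee and Sidford [6] obtain the parameter $O(m\ln^5n)$ with weights that vary with $x$. The universal and entropic barriers have parameter $m$ [4, 7, 8]. These results do not cover (1), where the weights are fixed. Semi-infinite limits of other interior point methods were studied by Todd [9], Tunçel and Todd [10] and Schättler [11]. We know of no earlier general improvement on $O(\sqrt n)$ by fixed weights, and of no earlier lower bound that grows with $n$ and holds for all weights.

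The upper bounds rest on a geometric result valid in every dimension, Theorem 4.1. It provides a density on $\Gamma$ that dominates a multiple of the uniform distribution when viewed from any point of the interior of $\mathcal F$. It is similar in spirit to the doubling measure theorem of Vol'berg and Konyagin [12]. Its threshold exponent $(m-1)/2$ is familiar from polytope approximation [13, 14] and Hilbert geometry [15], and the use of reciprocal volumes of primal and polar regions appears in [14]. Our proof also uses a trace estimate of Agmon and Hörmander [16] and the iteration of Rubio de Francia [17].

Section 2 formulates the problem. Section 3 reduces self-concordance to estimates on the measure. Section 4 proves the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. The lower bounds for polytopes are proved in Appendix A.

We close with notation. Throughout, $m\ge2$ and $B$ is the Euclidean unit ball. We write $U^\circ$, $U^*$ and $|U|$ for the interior, polar and volume of $U$. The letters $c,C$ denote positive constants that depend only on $m$ unless stated otherwise, and $X\asymp Y$ means $cY\le X\le CY$.

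## 2 Problem formulation and assumptions

We first define the optimal factor and then introduce the densities used to bound it.

### 2.1 Weighted descriptions of the feasible set

A *weighting* is a finite Borel measure $\nu$ on $\Gamma=\mathcal F^*$ with $\int aa^\top d\nu\succ0$. For $a\in\Gamma$ and $x\in\mathcal F^\circ$, put

$$s=s(a,x):=1-a^\top x,\qquad u=u(a,x):=\frac as,\qquad H(x):=\int uu^\top d\nu.$$

Thus $v_\nu=\frac12\ln\det H$.

**Definition 2.1** ([4, Definition 2.1.1]). A convex $C^3$ function $g$ on $\mathcal F^\circ$ is *strongly self-concordant* if it tends to infinity at the boundary and $|\nabla^3g[h,h,h]|\le2(\nabla^2g[h,h])^{3/2}$ at every point and for every $h$.

Let $\varsigma(\nu)\in[0,\infty]$ be the infimum of the $\varsigma>0$ for which $\varsigma v_\nu$ is strongly self-concordant. Let $\varsigma(\mathcal F)$ be the infimum of $\varsigma(\nu)$ over all weightings, and $\varsigma^{\rm fin}(\mathcal F)$ the infimum over finitely supported ones. A *feasible basis* of a polytope is a set of $m$ facets with linearly independent normals and a common point.

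The vector $u=-\nabla_x\ln s$ depends only on the half-space that $a$ represents. An affine change of coordinates, including a change of origin, therefore changes $v_\nu$ only by a constant. By John's theorem, the following assumption costs no generality. It is used in Lemma 3.3 and throughout Section 4.

**Assumption 2.1.** $B\subset\mathcal F\subset mB$, and hence $m^{-1}B\subset\Gamma\subset B$.

### 2.2 Balanced densities

The identity

$$s(a,x+h)=s(a,x)\,(1-u^\top h)\tag{2}$$

shows that $a\mapsto u(a,x)$ maps $\Gamma$ onto $U_x:=(\mathcal F-x)^*$. Its inverse is $u\mapsto u/(1+u^\top x)$, and its Jacobian determinant is $s^{-m-1}$. Hence

$$|(\mathcal F-x)^*|=\int_{\mathcal F^*}s(a,x)^{-m-1}\,da,\tag{3}$$

and the uniform distribution on $U_x$ corresponds to the density

$$p_x(a):=|U_x|^{-1}s(a,x)^{-m-1}.$$

Put $\|h\|_x:=\max_{u\in U_x}|u^\top h|$. Then $\|h\|_x\le1$ if and only if $x\pm h\in\mathcal F$.

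**Definition 2.2.** A positive integrable function $w$ on $\Gamma^\circ$ is *$(\beta,\kappa)$-balanced* if, for all $x\in\mathcal F^\circ$ and $a\in\Gamma^\circ$,

$$w(a)\,s(a,x)^{-\beta}\ge\kappa^{-1}Z(x)\,p_x(a),\qquad\text{where } Z(x):=\int_\Gamma w\,s^{-\beta}\,da.$$

We need two standard consequences of John's theorem.

**Lemma 2.1.** *Let $U$ be a convex body with $0\in U^\circ$.*

*(i) $|U|\cdot|U^*\cap(-U^*)|\ge c$.*

*(ii) For linear forms $l_1,l_2$, the mean of $l_1^2l_2^2$ over $U$ is at least $c\,\max_Ul_1^2\,\max_Ul_2^2$.*

*Proof.* Choose a centered ellipsoid $E$ and a point $y$ with $y+E\subset U\subset y+mE$. Since $0\in U$, we have $U\subset2mE$. Thus $U^*\cap(-U^*)\supset(2m)^{-1}E^*$, and (i) follows from $|E||E^*|=|B|^2$.

For (ii), map $y+E$ affinely onto $B$. The pairs of affine functions with $\max_{mB}|l_1|=\max_{mB}|l_2|=1$ form a compact set, on which $\int_Bl_1^2l_2^2$ is continuous and positive. $\square$

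## 3 Relationships and computations

In this section, we compute the derivatives of $v=v_\nu$ and derive criteria for $\varsigma(\nu)$ to be small or large.

### 3.1 Computation of the derivatives

Define the leverage measure, which has total mass $m$, and its quadratic form by

$$d\sigma_x:=u^\top H(x)^{-1}u\,d\nu,\qquad Q_x[h]:=\int(u^\top h)^2\,d\sigma_x.$$

Put

$$\lambda(\nu):=\sup_{x\in\mathcal F^\circ,\ h\ne0}\frac{\|h\|_x^2}{Q_x[h]}\ \ge\ \frac1m.$$

The computations of this subsection are known for finite systems [3–5].

**Lemma 3.1.** *We have*

$$(\nabla v[h])^2\le mQ_x[h],\qquad Q_x[h]\le\nabla^2v[h,h]\le3Q_x[h],\qquad|\nabla^3v[h,h,h]|\le38\|h\|_xQ_x[h].$$

*Proof.* Let $M_j:=H^{-1/2}\left(\int(u^\top h)^juu^\top d\nu\right)H^{-1/2}$, where $H=H(x)$. By (2),

$$H^{-1/2}H(x+th)H^{-1/2}=I+2tM_1+3t^2M_2+4t^3M_3+O(t^4).$$

Expanding $\frac12\ln\det$ shows that the first three derivatives along $h$ are

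$$\operatorname{tr}M_1,\qquad3\operatorname{tr}M_2-2\operatorname{tr}M_1^2,\qquad12\operatorname{tr}M_3-18\operatorname{tr}M_1M_2+8\operatorname{tr}M_1^3.$$

Here $\operatorname{tr}M_j=\int(u^\top h)^jd\sigma_x$, so the first claim is the Cauchy–Schwarz inequality. The matrix $\begin{pmatrix}I&M_1\\M_1&M_2\end{pmatrix}$ is positive semidefinite, so $M_1^2\preceq M_2$. Also, $M_1$ has operator norm at most $\|h\|_x$. These facts give the other two claims. $\square$

**Lemma 3.2.** *We have $\lambda(\nu)/3\le\varsigma(\nu)\le361\lambda(\nu)$.*

*Proof.* Suppose $\lambda=\lambda(\nu)<\infty$. Lemma 3.1 gives the differential inequality for $361\lambda v$. For $z\in\partial\mathcal F$ and $0\le r<1$, we have $\|z\|_{rz}\ge1/(1-r)$. So the second derivative of $r\mapsto v(rz)$ is at least $\lambda^{-1}(1-r)^{-2}$. Integrating twice gives

$$v((1-t)z)-v(0)\ge\lambda^{-1}\big(\ln(1/t)-1\big)-m\|z\|_0.\tag{4}$$

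Thus $v$ tends to infinity at the boundary.

Conversely, if $\varsigma v$ is strongly self-concordant, then $x+h\in\mathcal F^\circ$ whenever $\varsigma\nabla^2v(x)[h,h]<1$ [4, Theorem 2.1.1]. Hence $\|h\|_x^2\le\varsigma\nabla^2v[h,h]\le3\varsigma Q_x[h]$. $\square$

The classical bound follows at once. Give unit mass to each of the $n$ facets of a polytope, let $\|h\|_x=1$, and put $\tau_i=u_i^\top h$. Since $u_i^\top H^{-1}u_i\ge\tau_i^2/h^\top Hh$, we get $Q_x[h]\ge\sum\tau_i^4/\sum\tau_i^2\ge n^{-1/2}$. Therefore

$$\varsigma(\mathcal F)\le\varsigma^{\rm fin}(\mathcal F)\le361\sqrt n.\tag{5}$$

### 3.2 Relationship of the factor to the weights

**Lemma 3.3.** *Under Assumption 2.1, if $w$ is $(\beta,\kappa)$-balanced and $0<\beta\le2$, then $\varsigma(w\,da)\le C\kappa$.*

*Proof.* Fix $x$ and let $R:=\max_{U_x}|u|$. Since $x+R^{-1}B\subset\mathcal F\subset mB$, we have $R\ge1/m$. Therefore

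$$|u|\le s^{-1}=1+u^\top x\le2mR.$$

The left inequality gives $\operatorname{tr}H(x)\le R^{2-\beta}Z(x)$. The right one and Definition 2.2 give $w\ge\kappa^{-1}(2mR)^{-\beta}Z(x)p_x$. Since $u^\top H^{-1}u\ge|u|^2/\operatorname{tr}H$,

$$Q_x[h]\ge\frac{c}{\kappa R^2}\,\frac1{|U_x|}\int_{U_x}|u|^2(u^\top h)^2\,du\ge\frac c\kappa\|h\|_x^2.$$

The last step is Lemma 2.1(ii), with $l_1$ the coordinate along a longest vector of $U_x$. Now apply Lemma 3.2. $\square$

The next lemma bounds all weightings from below simultaneously. For a probability measure $\pi$ on $\partial\mathcal F$ and $0<t\le1/2$, put

$$I_p(t):=\sup_{a\in\Gamma}\int s(a,(1-t)z)^{-p}\,d\pi(z).$$

Note that $s(a,(1-t)z)\ge t+\frac12s(a,z)$.

**Lemma 3.4.** *Suppose $D^{-1}B\subset\mathcal F\subset DB$. Every weighting satisfies*

$$\min_{z\in\partial\mathcal F}v((1-t)z)\le v(0)+\frac m2\ln I_2(t).\tag{6}$$

*Moreover, with $c$ depending only on $m$ and $D$,*

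$$\varsigma(\mathcal F)\ge\frac{c\ln(1/t)}{\ln(2+I_2(t))},\qquad\varsigma(\mathcal F)\ge\frac c{t^2I_4(t)}.\tag{7}$$

*Proof.* Let $x=(1-t)z$. The arithmetic–geometric mean inequality gives

$$e^{2(v(x)-v(0))/m}\le\frac1m\operatorname{tr}\big(H(0)^{-1}H(x)\big)=\frac1m\int s^{-2}d\sigma_0.$$

Averaging over $z$ proves (6). Combining (6) with (4), $\lambda^{-1}\le m$ and Lemma 3.2 proves the first bound in (7).

Since $s\le1+D^2$, we have $H(x)\succeq cH(0)$, and so $d\sigma_x\le Cs^{-2}d\sigma_0$. Thus

$$t^{-2}\le\|z\|_x^2\le\lambda(\nu)Q_x[z]\le C\lambda(\nu)\int s^{-4}d\sigma_0.$$

Averaging over $z$ proves the second bound. $\square$

## 4 Self-concordance properties of the weighted volumetric barrier

In this section, we construct balanced densities, first for all convex bodies and then for polytopes.

### 4.1 Self-concordance for arbitrary convex bodies

Fix $0<\epsilon\le1/2$, and put

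$$\beta:=\frac{m-1}2+\epsilon,\qquad\gamma:=\frac{1-\epsilon}2.$$

Let $\omega$ be the measure on $\partial\mathcal F$ for which Lebesgue measure is $r^{m-1}dr\,d\omega(z)$ in the coordinates $x=rz$. Define $\omega_*$ on $\partial\Gamma$ in the same way. Since $\Gamma\subset B$, the measure $\omega_*$ is at most surface measure. Surface area is monotone under inclusion of convex bodies, so

$$\omega_*(b+rB)\le Cr^{m-1}\qquad\text{for all }b\text{ and all }r>0.\tag{8}$$

The construction requires two lemmas.

**Lemma 4.1.** *For $t>0$, the integral operator from $L^2(\omega_*)$ to $L^2(\omega)$ with kernel $(t+1-b^\top z)^{-\beta}$ has norm at most $C\epsilon^{-1}t^{-\epsilon}$.*

*Proof.* It suffices to consider $g\ge0$ of unit norm in $L^2(\omega_*)$. Let $G(y):=\int e^{-ib^\top y}g(b)\,d\omega_*(b)$. For $\rho>0$,

$$\int_{\mathbb R^m}|G(y)|^2e^{-|y|^2/(2\rho^2)}dy=(2\pi)^{m/2}\rho^m\iint e^{-\rho^2|b-b'|^2/2}g(b)g(b')\,d\omega_*d\omega_*\le C\rho.$$

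The inequality uses $2g(b)g(b')\le g(b)^2+g(b')^2$ and (8). This is the trace estimate of [16].

Restrict the integral to $y=rz$ with $\rho\le r\le2\rho$, where $|y|\le2m\rho$. We obtain $\int\!\int_\rho^{2\rho}|G(rz)|^2dr\,d\omega\le C\rho^{2-m}$. By the Cauchy–Schwarz inequality,

$$\Big\|\int_\rho^{2\rho}|G(rz)|\,dr\Big\|_{L^2(\omega)}\le C\rho^{(3-m)/2}.\tag{9}$$

Now put $\zeta:=t+1-b^\top z$ and $\eta:=t/m$. Polarity gives $\zeta\ge t$. Thus $|\zeta+i\eta|\le2\zeta$ and $0<\arg(\zeta+i\eta)\le1/m$. Since $\beta\le m/2$, it follows that

$$\zeta^{-\beta}\le C\operatorname{Re}(\zeta+i\eta)^{-\beta}.$$

Euler's integral gives

$$(\zeta+i\eta)^{-\beta}=c_\beta\int_0^\infty r^{\beta-1}e^{-r\eta}e^{ir\zeta}dr,$$

where $c_\beta$ is complex and $|c_\beta|\le2$. Integrating against the nonnegative function $g$ yields

$$\int\zeta^{-\beta}g\,d\omega_*\le C\int_0^\infty r^{\beta-1}e^{-r\eta}|G(rz)|\,dr.$$

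Split the last integral into dyadic intervals and apply (9). Since $\beta-1+(3-m)/2=\epsilon$, its norm in $L^2(\omega)$ is at most

$$C\sum_{j\in\mathbb Z}2^{j\epsilon}e^{-2^j\eta}\le C\epsilon^{-1}t^{-\epsilon}.\qquad\square$$

Define $\delta(x):=\min_{a\in\Gamma}s(a,x)$, $\delta_*(a):=\min_{x\in\mathcal F}s(a,x)$, and

$$\mathcal K(x,a):=\delta(x)^{-\gamma}\,s(a,x)^{-\beta}\,\delta_*(a)^{-\gamma}.$$

Both $\delta$ and $\delta_*$ are at most $s$, and $2\beta+4\gamma=m+1$. Hence

$$\mathcal K(x,a)^2\ge s(a,x)^{-m-1}=|U_x|\,p_x(a).\tag{10}$$

**Lemma 4.2.** *The integral operator $T:L^2(\Gamma)\to L^2(\mathcal F)$ with kernel $\mathcal K$ has norm at most $C\epsilon^{-2}$.*

*Proof.* Write $x=(1-p)z$ and $a=(1-q)b$, with $z\in\partial\mathcal F$ and $b\in\partial\Gamma$. Then $\delta(x)=p$ and $\delta_*(a)=q$.

If $b^\top z\ge0$, then $s(a,x)\ge1-b^\top z$. Otherwise $s(a,x)\ge1\ge(1-b^\top z)/(m+1)$. Together with $s\ge\max\{p,q\}$, this gives

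$$s(a,x)\ge\frac{p+q+1-b^\top z}{m+3}.$$

For $f\in L^2(\mathcal F)$, put $\tilde f(p):=(1-p)^{(m-1)/2}\|f((1-p)\,\cdot)\|_{L^2(\omega)}$, so that $\|\tilde f\|_{L^2(0,1)}=\|f\|$. Define $\tilde g$ similarly for $g\in L^2(\Gamma)$. Lemma 4.1 with $t=p+q$ gives

$$|\langle f,Tg\rangle|\le\frac C\epsilon\int_0^1\!\!\int_0^1(pq)^{-\gamma}(p+q)^{-\epsilon}\tilde f(p)\tilde g(q)\,dp\,dq.$$

A nonnegative kernel $k(p,q)$ that is homogeneous of degree $-1$ has norm at most $\int_0^\infty k(1,q)q^{-1/2}dq$ on $L^2(0,\infty)$ [18, Theorem 319]. Here $2\gamma+\epsilon=1$, and that integral is $\int_0^\infty q^{\epsilon/2-1}(1+q)^{-\epsilon}dq\le4/\epsilon$. $\square$

**Theorem 4.1.** *For every convex body satisfying Assumption 2.1 and every $0<\epsilon\le1/2$, there is a $\big(\frac{m-1}2+\epsilon,\ C\epsilon^{-4}\big)$-balanced density.*

*Proof.* Let $T^*$ be the adjoint of $T$ and put $\Lambda:=2\|T\|^2$. Following [17], define

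$$g_0:=\sum_{j\ge0}\Lambda^{-j}(T^*T)^j\mathbf 1.$$

The series converges in $L^2(\Gamma)$, and $T^*Tg_0=\Lambda(g_0-\mathbf 1)\le\Lambda g_0$. Put

$$f:=Tg_0,\qquad g:=T^*f,\qquad w:=\delta_*^{-\gamma}g.$$

Because $\gamma<1/2$, the functions $\delta^{-\gamma}$ and $\delta_*^{-\gamma}$ are square integrable. Thus the integrals defining $f$ and $g$ are finite and positive at every interior point, and $w$ is integrable. Since $\mathcal K\ge0$, we also have

$$Tg(x)\le\Lambda f(x)\qquad\text{for all }x\in\mathcal F^\circ.\tag{11}$$

Fix $x$ and let $\mathcal M_x:=\{x+h:\|h\|_x\le1/2\}$. For $y\in\mathcal M_x$, identity (2) gives $1/2\le s(a,y)/s(a,x)\le3/2$ for every $a$. The same bounds then hold for $\delta(y)/\delta(x)$. Consequently $\mathcal K(y,a)\ge c\,\mathcal K(x,a)$ for every $a$, and hence $f(y)\ge cf(x)$. It follows that

$$g(a)\ge\int_{\mathcal M_x}\mathcal K(y,a)f(y)\,dy\ge c\,|\mathcal M_x|\,\mathcal K(x,a)f(x).$$

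Using (11), then (10), and then Lemma 2.1(i), we conclude that

$$\frac{w(a)s(a,x)^{-\beta}}{Z(x)}=\frac{\mathcal K(x,a)g(a)}{Tg(x)}\ge\frac c\Lambda|\mathcal M_x|\,\mathcal K(x,a)^2\ge\frac c\Lambda|\mathcal M_x||U_x|\,p_x(a)\ge\frac c\Lambda\,p_x(a).$$

Lemma 4.2 gives $\Lambda\le C\epsilon^{-4}$. $\square$

**Theorem 4.2.** *There is an absolute constant $C$ such that $\varsigma(\mathcal F)\le C$ for every convex body of dimension at most four.*

*Proof.* Theorem 4.1 with $\epsilon=1/2$ has $\beta=m/2\le2$, so Lemma 3.3 applies. For an interval, the argument for (5) applies with $n=2$. $\square$

### 4.2 Parameters for polytopes in higher dimensions

For $m\ge5$, the exponent in Theorem 4.1 exceeds $2$. We lower it by interpolating with a second density.

**Lemma 4.3.** *If $\mathcal F$ is a polytope with $N$ feasible bases and $0<\epsilon\le1/2$, there is an $(\epsilon,\ CN\epsilon^{-m})$-balanced density.*

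*Proof.* Put $\eta:=\epsilon/(m+1)$ and $w(a):=|(\Gamma-a)^*|^{1-\eta}$. Formula (3), applied to $\Gamma$ and to $U_x$, and identity (2) give

$$|(\Gamma-a)^*|=\int_{\mathcal F}s(a,y)^{-m-1}dy=s(a,x)^{-m-1}\,|(U_x-u)^*|.$$

Therefore, by Lemma 2.1(i),

$$w\,s^{-\epsilon}=|U_x|\,|(U_x-u)^*|^{1-\eta}\,p_x\ \ge\ c\,|U_x|^\eta p_x.$$

It remains to show that

$$Z(x)=\int_{U_x}|(U_x-u)^*|^{1-\eta}du\le CN\eta^{-m}|U_x|^\eta.\tag{12}$$

For $x=0$, this also proves that $w$ is integrable.

The facets of $U_x$ correspond to the vertices of $\mathcal F$. By Carathéodory's theorem, $U_x$ is covered by the $N$ simplices $S=\operatorname{conv}\{0,u_{i_1},\dots,u_{i_m}\}$ associated with the feasible bases. If $u\in S^\circ$ has barycentric coordinates $t_0,\dots,t_m$, then

$$|(U_x-u)^*|\le|(S-u)^*|=\frac1{(m!)^2\,|S|\,t_0\cdots t_m}.$$

At every point some $t_i$ is at least $1/(m+1)$. Integrating over the other $m$ coordinates shows that $S$ contributes at most $C|S|^\eta\eta^{-m}$ to the integral. This proves (12). $\square$

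**Theorem 4.3.** *A polytope with $N$ feasible bases satisfies*

$$\varsigma(\mathcal F)\le\begin{cases}CN^{(m-5)/(m-1)}\ln^6N,&5\le m\le8,\\ C\sqrt N,&m\ge9.\end{cases}$$

*Proof.* The second bound follows from (5) and $n\le mN$.

For the first, suppose that $w_i$ is $(\beta_i,\kappa_i)$-balanced for $i=0,1$, and let $0<\theta<1$. Consider $w=w_0^\theta w_1^{1-\theta}$ with the exponent $\beta=\theta\beta_0+(1-\theta)\beta_1$. Hölder's inequality gives $Z\le Z_0^\theta Z_1^{1-\theta}$, so $w$ is $(\beta,\kappa_0^\theta\kappa_1^{1-\theta})$-balanced.

Take $w_0$ from Lemma 4.3 and $w_1$ from Theorem 4.1, with

$$\epsilon=\frac1{4\ln N}\le\frac14,\qquad\theta=\frac{m-5+2\epsilon}{m-1}\le\frac12.$$

Then $\beta=2$, and

$$\kappa_0^\theta\kappa_1^{1-\theta}\le CN^\theta\epsilon^{-4-(m-4)\theta}\le CN^{(m-5)/(m-1)}\ln^6N.$$

Lemma 3.3 completes the proof. $\square$

## 5 Lower bounds and complexity

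We first show that Theorem 4.2 does not extend beyond dimension four. Say that a ball *rolls freely* in $\mathcal F$ if, for some $r_0>0$, every boundary point belongs to a ball of radius $r_0$ contained in $\mathcal F$. This holds whenever the boundary is of class $C^2$.

**Theorem 5.1.** *If $m\ge5$ and a ball rolls freely in $\mathcal F$, then $\varsigma(\mathcal F)=\infty$. If moreover $m\ge6$, there is no weighting for which $v_\nu$ tends to infinity at every boundary point.*

*Proof.* Constants may depend on $\mathcal F$ in this proof. Let $\vartheta$ be uniform on the unit sphere, and let $\pi$ be the distribution of the almost surely unique maximizer $z$ of $\vartheta^\top x$ over $\mathcal F$.

For $a\ne0$, the point $z-r_0\vartheta+r_0a/|a|$ belongs to $\mathcal F$. Hence

$$s(a,z)\ge\tfrac12r_0|a|\,\big|\vartheta-a/|a|\big|^2.$$

If $s(a,z)\le1/2$, then $|a|\ge c$. It follows that $\pi\{z:s(a,z)\le r\}\le Cr^{(m-1)/2}$, uniformly in $a\in\Gamma$. Therefore

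$$I_2(t)\le C+C\int_0^1\frac{r^{(m-1)/2}}{(t+r)^3}\,dr.$$

This is $O(\ln(1/t))$ for $m=5$ and is bounded for $m\ge6$. Letting $t\to0$ in (7) and (6) proves the two claims. $\square$

For polytopes, we use an explicit family. Write $x=(\xi,y)\in\mathbb R^{m-1}\times\mathbb R$. For an integer $L\ge1$, let $\mathcal G:=(L^{-1}\mathbb Z)^{m-1}\cap[-1,1]^{m-1}$ and

$$P_L:=\{x:\ y\le m,\ \ \ell_k(x)\ge0\ \ \forall k\in\mathcal G\},\qquad\ell_k(x):=y+1-2k^\top\xi+|k|^2.$$

Its numbers of facets and feasible bases satisfy $n\asymp N\asymp L^{m-1}$; see Appendix A.

**Theorem 5.2.** *For fixed $m\ge5$ and all sufficiently large $L$,*

$$\varsigma(P_L)\ge c\begin{cases}\ln N/\ln\ln N,&m=5,\\ N^{(m-5)/(m-1)},&6\le m\le8,\\ \sqrt{N/\ln N},&m=9,\\ \sqrt N,&m\ge10.\end{cases}$$

*Proof.* See Appendix A.1. $\square$

**Theorem 5.3.** *For fixed $m\ge3$ and all sufficiently large $L$,*

$$\varsigma^{\rm fin}(P_L)\ge c\begin{cases}\ln n,&m=3,\\ n^{1/3},&m=4,\\ \sqrt{n/\ln n},&m=5,\\ \sqrt n,&m\ge6.\end{cases}$$

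*Proof.* See Appendix A.2. $\square$

Theorem 5.3 allows any finite number of redundant constraints, with arbitrary weights. After scaling $P_L$ into the unit cube, it shows that the first-stage assertion of [1, Theorem 4.1] cannot be restored by adding or repeating constraints.

By Lemma 3.1, a strongly self-concordant multiple $\varsigma v_\nu$ has barrier parameter at most $m\varsigma$. Starting near the central path at parameter $\mu^0$, the short-step method of [4] therefore reaches accuracy $\varepsilon$ in $O(\sqrt{m\varsigma}\,\ln(2+m\varsigma\mu^0/\varepsilon))$ Newton steps. For $m\le4$, Theorem 4.2 makes this $O(\ln(2+\mu^0/\varepsilon))$ for every convex body. This counts Newton steps only. We make no claim about the cost of evaluating the weighting.

## 6 Conclusion

A suitable description makes the volumetric barrier self-concordant with an absolute factor for every convex body of dimension at most four. From dimension five on, no description works for a body with $C^2$ boundary. For polytopes, we have determined the worst-case growth exponent in the number of feasible bases in every fixed dimension. Up to logarithms, it reaches the classical value $1/2$ in dimension nine, whereas finite descriptions have already reached that value by dimension five.

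Several questions remain open. The logarithmic gaps for $5\le m\le9$ are not closed. For $6\le m\le8$, we do not know whether Theorem 4.3 holds with facets in place of feasible bases. We also have no matching upper bounds for finite descriptions in dimensions three and four.

## Appendix A. Lower bound proofs for polytopes

We begin with the geometry of $P_L$. We have

$$\ell_k(x)=(y+1-|\xi|^2)+|\xi-k|^2.\tag{13}$$

Thus $P_L$ contains $\mathcal E:=\{x:|\xi|^2-1\le y\le m\}$, which contains $\frac12B$. The constraints with $k=0$ and $k\in\{\pm1\}^{m-1}$ give $y\ge-1$ and $\|\xi\|_1\le m$. Hence Lemma 3.4 applies with $D$ depending only on $m$.

At the point $z_k:=(k,|k|^2-1)$, only $\ell_k$ is tight. So $n=(2L+1)^{m-1}+1$. By (13), the proper faces of the polyhedron $\{\ell_k\ge0\ \forall k\}$ project onto the faces of the Voronoi diagram of $\mathcal G$. These are products of intervals and points, and there are $O(L^{m-1})$ of them.

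Every vertex of $P_L$ is a vertex of that polyhedron or the intersection of one of its edges with $y=m$. Each lies on at most $2^{m-1}+1$ facets. Hence $N\le CL^{m-1}$, and $N\ge n/m$ gives $N\asymp L^{m-1}$.

### A.1. Proof for arbitrary weightings

Fix $a\in\Gamma$ and let $j\in\mathcal G$ minimize $s(a,z_j)$. The midpoint $\bar z$ of $z_j$ and $z_k$ satisfies $y+1-|\xi|^2=|j-k|^2/4$ and $y\le m-2$. Hence $(1+c|j-k|^2)\bar z\in\mathcal E\subset P_L$ for a small $c$. Consequently

$$s(a,z_k)\ge s(a,\bar z)\ge c|j-k|^2.$$

Let $\pi$ be uniform on the points $z_k$. At most $Cr^{m-2}$ indices $k$ satisfy $L\|k-j\|_\infty=r$. Therefore

$$I_p(t)\le CL^{1-m}\Big(t^{-p}+L^{2p}\sum_{r=1}^{2L}r^{m-2-2p}\Big).$$

We choose $t$ according to the dimension.

- If $m=5$, take $t=L^{-2}$. Then $I_2(t)\le C\ln L$.
- If $6\le m\le8$, take $t=L^{-2}$. Then $t^2I_4(t)\le CL^{5-m}$.
- If $m=9$, take $t=L^{-2}(\ln L)^{-1/4}$. Then $t^2I_4(t)\le CL^{-4}\sqrt{\ln L}$.
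- If $m\ge10$, take $t=L^{-(m-1)/4}$. Then $t^2I_4(t)\le CL^{-(m-1)/2}$.

Theorem 5.2 now follows from (7). $\square$

### A.2. Proof for finitely supported weightings

Finite support imposes a linear condition on the weights along each edge.

**Lemma A.1.** *Let $\nu=\sum_iw_i\delta_{a_i}$ be a finitely supported weighting of a polytope, with $\lambda(\nu)<\infty$. Suppose that $h\ne0$, that $x\pm h$ lie on an edge, and that $x+h$ is a vertex. Put $\tau_i:=|a_i^\top h|/s(a_i,x)$, with $\tau_i:=0$ if $s(a_i,x)=0$. Then $\tau_i\le1$ and*

$$0<\sum_iw_i\tau_i^2\le\lambda(\nu)\sum_iw_i\tau_i^4.$$

*Proof.* Feasibility of $x\pm h$ gives $\tau_i\le1$. Every facet has positive weight, since otherwise $H$ would stay bounded near a relative interior point of that facet, contrary to (4). A facet through $x+h$ that does not contain the edge has $\tau_i=1$, so the first sum is positive.

Put $x_t=(1-t)x$. The constraints tight at $x$ have slack $t$ at $x_t$, and their normals span $h^\perp$. Thus $H(x_t)=t^{-2}H_0+H_1(t)$, where $\ker H_0=\mathbb Rh$. As $t\to0$, the matrix $H_1(t)$ converges and $h^\top H_1(t)h\to\sum w_i\tau_i^2$. Block inversion gives

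$$H(x_t)^{-1}\to\frac{hh^\top}{\sum w_i\tau_i^2}.$$

The tight constraints contribute nothing to $Q_{x_t}[h]$. Hence $Q_{x_t}[h]\to\sum w_i\tau_i^4/\sum w_i\tau_i^2$, while $\liminf\|h\|_{x_t}\ge1$. $\square$

We apply this lemma to a family of edges of $P_L$. Put

$$\rho:=\frac12\Big(\sum_{r=1}^Lr^{m-6}\Big)^{-1/4},\qquad A:=\begin{cases}\ln L,&m=3,\\ \rho^2L^{m-3},&m\ge4.\end{cases}$$

Then $A$ has the order claimed in Theorem 5.3. Also $A\le CL^2/\rho^2$, because $\rho^{-4}\ge cL^{m-5}$.

From now on, $k$ ranges over the points of $\mathcal G$ with $\|k\|_\infty<1$. The conditions

$$\ell_k=0,\qquad|\xi_1-k_1|\le\frac1{2L},\qquad\xi_i=k_i+\frac1{2L}\quad(i\ge2)$$

define an edge with direction $(e_1,2k_1)$. Let $h_k:=(\rho/L)(e_1,2k_1)$, and choose $x_k=(\xi^{(k)},y^{(k)})$ on this edge so that $x_k+h_k$ is an endpoint. Since $\rho\le1/2$, the point $x_k-h_k$ is also on the edge.

For a nonzero affine function $\ell$ that is nonnegative on $P_L$, put

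$$\tau_k:=\frac{|\ell(x_k+h_k)-\ell(x_k)|}{\ell(x_k)},$$

with $\tau_k:=0$ if the denominator vanishes.

**Lemma A.2.** *For all sufficiently large $L$, every such $\ell$ satisfies $\sum_k\tau_k^2\ge cA\sum_k\tau_k^4$.*

*Proof.* Use Farkas' lemma, and absorb its constant term through $\ell_0+(m-y)=m+1$. After scaling, we can write

$$\ell=\alpha(m-y)+(1-\alpha)\bar\ell,$$

where $0\le\alpha\le1$ and $\bar\ell$ is a convex combination of the $\ell_j$. By (13),

$$\bar\ell=(y+1-|\xi|^2)+|\xi-\bar k|^2+\chi$$

for some $\bar k\in[-1,1]^{m-1}$ and $0\le\chi\le m$. Moreover,

$$\ell(x_k+h_k)-\ell(x_k)=\frac{2\rho}L\big[(1-\alpha)(k_1-\bar k_1)-\alpha k_1\big].\tag{14}$$

Note that $2\le m-y^{(k)}\le m+1$. If $\alpha\ge1/4$, then $\ell(x_k)\ge1/2$ and $\tau_k\le C\rho/L$. The claim then follows from $A\le CL^2/\rho^2$.

Assume $\alpha<1/4$, and put $d_k:=|k-\bar k|$. Since $\ell_k(x_k)=0$,

$$\bar\ell(x_k)=|\xi^{(k)}-\bar k|^2-|\xi^{(k)}-k|^2+\chi=d_k^2+\chi+O(d_k/L).$$

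Hence, for a sufficiently large constant $C_0$,

$$\ell(x_k)\asymp d_k^2+\alpha+\chi\qquad\text{whenever}\quad d_k^2+\alpha+\chi\ge C_0L^{-2}.\tag{15}$$

If $d_k^2\ge C_0L^{-2}$, then (14) and (15) give $\tau_k\le C\rho/(Ld_k)$. There are at most $C$ other indices, and each has $\tau_k\le1$. Therefore

$$\sum_k\tau_k^4\le C+C\rho^4\sum_{r=1}^Lr^{m-6}\le C.\tag{16}$$

Suppose $m\ge4$. The bracket in (14) is affine in $k_1$ with slope at least $1/2$. Its absolute value is thus at least $1/8$ for at least half of the indices. Since $\ell(x_k)\le C$, we obtain $\sum\tau_k^2\ge c\rho^2L^{m-3}=cA$. With (16), this proves the claim.

Finally, suppose $m=3$, so that $\rho\asymp1$. If $\alpha+\chi>1/L$, then (15) holds for every $k$, and

$$\tau_k\le\frac CL\cdot\frac{d_k+\alpha}{d_k^2+\alpha+\chi}\le CL^{-1/2}.$$

Thus $\tau_k^2\ge cL\tau_k^4$, which suffices.

If $\alpha+\chi\le1/L$, consider the indices with $L^{-1/2}\le d_k\le2|k_1-\bar k_1|$. For these, (14) and (15) give $\tau_k\ge c/(Ld_k)$. For $L^{-1/2}\le r\le1/4$, at least $cL^2r^2$ of them satisfy $r\le d_k<2r$, as one sees in a quadrant at $\bar k$ pointing into the square. Summing over dyadic $r$ gives $\sum\tau_k^2\ge c\ln L$. With (16), this completes the proof. $\square$

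Now let $\nu$ be a finitely supported weighting of $P_L$ with $\lambda(\nu)<\infty$. Sum the inequality of Lemma A.1 over the pairs $(x_k,h_k)$, and apply Lemma A.2 to each $\ell=s(a_i,\cdot)$. This gives $\lambda(\nu)\ge cA$, and Theorem 5.3 follows from Lemma 3.2. $\square$
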